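# Alternating minimization for nonlinear matrix recovery: convergence without boundedness or gap assumptions under generic measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating minimization method of Goyens, Cartis and Eftekhari for recovering a high-rank matrix through a monomial or Gaussian embedding. Their convergence theorem assumes bounded iterates and a spectral gap at every accumulation point, and it gives no rate. We dispense with these hypotheses for almost every measurement operator, hence with probability one under dense Gaussian sampling. Above an explicit number of measurements, the matrix iterates converge from every starting point. The limit is either the true matrix or one of finitely many nondegenerate critical points with a gap. In the second case, matrices and subspaces converge linearly. For monomial embeddings, a second explicit bound gives a linear rate for the matrices in the first case too, even if the rank is overestimated. For the Gaussian kernel, whose cost is not coercive, the matrix iterates converge for any number of measurements. Finally, we show that with an overestimated rank the subspaces can fail to converge, for an open set of operators.

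**Keywords:** nonlinear matrix recovery, alternating minimization, Kurdyka–Łojasiewicz inequality, linear convergence, o-minimal geometry.

## 1 Introduction

A matrix of full rank can often be recovered from few linear measurements if its columns lie on a union of subspaces or on an algebraic variety. The reason is that a nonlinear map of the columns produces a matrix of low rank [19]. Goyens, Cartis and Eftekhari [7] expressed this as a smooth problem on the Grassmann manifold, extended it to clustered data, and solved it by alternating truncated singular value decompositions (SVDs) with gradient steps. Their main convergence theorem rests on hypotheses about the run itself, which cannot be checked in advance. We replace them by conditions on the measurements and obtain a linear rate.

**Problem description.** The unknown matrix $M\in\mathbb R^{n\times s}$, with columns $m_1,\dots,m_s$, is observed through
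$$b=\mathcal A(M)+\eta\in\mathbb R^m,\qquad 1\le m<ns .$$
Here $\mathcal A$ is linear and $\eta$ is a fixed vector, equal to zero for exact measurements. The feasible set is $\mathcal L=\{X:\mathcal A(X)=b\}$. A feature map $\varphi$, applied to each column of $X$, gives the matrix $\Phi(X)$.

**Problem formulation.** Let $G(X)$ be either $\Phi(X)\Phi(X)^\top$ or the kernel matrix $\Phi(X)^\top\Phi(X)$, and let $p$ be its size. We identify $\mathrm{Grass}(p,r)$ with the set of orthogonal projectors of rank $r$. Both constrained formulations of [7] then read
$$\min\ f(X,P):=\operatorname{trace}\big((I-P)G(X)\big),\qquad (X,P)\in\mathcal L\times \mathrm{Grass}(p,r). \tag{1.1}$$

**Related work.** Theorem 7.8 of [7] concerns the iterates $z_k=(X_k,P_k)$ obtained with one gradient step per SVD, a scheme close to that of [6]. It assumes that the iterates are bounded, that the $r$-th and $(r+1)$-th singular values are separated at all accumulation points, and that the embedding is Lipschitz along the iterates. It concludes that
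$$\sum_k\operatorname{dist}(z_k,z_{k+1})<\infty \tag{1.2}$$
and that the limit is critical. Theorem 6.6 of [7] bounds the work needed to reach a gradient norm $\varepsilon$ by $O(\varepsilon^{-2})$.

Convergence of the matrices $X_k$ alone, once they have an accumulation point, needs no gap. This follows from the argument of Absil, Mahony and Andrews [1]. Noll [18] and Kanzow and Lehmann [12] give general results of this kind for minima of smooth functions. They do not provide an accumulation point, the Łojasiewicz exponent, or control of the subspaces.

For linear matrix completion, Lai and Varghese [15] prove local linear convergence of alternating projections, given the exact rank and a transversality condition. Hu and Ye [9, 10] obtain linear rates in tensor approximation by showing that critical points are nondegenerate for generic data. Drusvyatskiy, Ioffe and Lewis [5] study generically perturbed semialgebraic problems through the dimension of subdifferential graphs. We borrow both ideas. Their results do not apply directly, since our cost is fixed and, for $\eta=0$, every feasible set passes through $M$.

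For definable costs, Josz [11] relates boundedness of the gradient method to that of the gradient flow. Do, Jentzen and Kuckuck [2] show that escaping gradient trajectories converge in direction. Neither result excludes escape for (1.1).

**Contribution and outline of the paper.** The main result is Theorem 6.1. It holds for almost every $\mathcal A$ and every starting point, with one or several gradient steps per SVD. For the monomial kernel of degree two and $n\ge4$, it says the following.

- If $m>rn+\sqrt{2r}\,(s-r)$, the iterates are bounded and $X_k$ converges.
- Unless the limit is $M$, it has a gap and $z_k$ converges linearly.
- If $r=\operatorname{rank}\Phi(M)$, then (1.2) holds for every run.
- If $r\ge\operatorname{rank}\Phi(M)$, a second explicit bound on $m$ makes the convergence of $X_k$ linear in all cases. Every run then reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

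Section 2 shows that the cost, minimized over $P$, is nondecreasing along rays. Section 3 recalls the algorithm and the standard part of its analysis. Section 4 proves boundedness, and Section 5 proves the gap and nondegeneracy. Section 6 assembles the main theorem. Section 7 shows that the subspaces can diverge in the one case where the theorem makes no claim about them.

**Notations.** Matrix norms and inner products are those of Frobenius. The orthogonal projector onto $\ker\mathcal A$ is $\Pi$, the vector of ones is $\mathbf 1$, and $\odot$ denotes entrywise products and powers. The distance used in [7] is
$$\operatorname{dist}\big((X,P),(X',P')\big)=\big(\|X-X'\|^2+\tfrac12\|P-P'\|^2\big)^{1/2}.$$
"Almost every $\mathcal A$" refers to Lebesgue measure on $\mathbb R^{m\times ns}$. "Definable" means definable in the real exponential field. Appendix A lists the facts (D1)–(D4) that we use about such sets.

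## 2 The feature map

We treat the three embeddings of [7].

**Case study 2.1 (Monomial features).** For a degree $d\ge1$, $\varphi(x)=(x^\alpha)_{|\alpha|\le d}$ and $G=\Phi\Phi^\top$.

**Case study 2.2 (Monomial kernel).** For $c\ge0$, $G(X)=(X^\top X+c\mathbf 1\mathbf 1^\top)^{\odot d}$. Then $G=\Phi^\top\Phi$, where $\varphi$ lists positive multiples of the monomials of degree at most $d$ if $c>0$, and of degree exactly $d$ if $c=0$.

**Case study 2.3 (Gaussian kernel).** For $\sigma>0$, $G_{ij}(X)=\exp(-\|x_i-x_j\|^2/2\sigma^2)$.

We call the first two *monomial embeddings*. Let $N$ be the number of features, with $N=\infty$ for the Gaussian kernel. Throughout, $1\le r<\min(N,s)$.

Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $G(X)$, and set
$$g(X)=\min_Pf(X,P)=\sum_{i>r}\lambda_i,\qquad \xi(X,P)=\nabla_Xf(X,P),$$
$$\Sigma=\{(X,P):f(X,P)=g(X)\},\qquad \mathcal G=\{X:\lambda_r>\lambda_{r+1}\}.$$
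In these definitions $X$ ranges over all of $\mathbb R^{n\times s}$. A pair belongs to the closed set $\Sigma$ exactly when $P$ projects onto the span of $r$ leading eigenvectors. On the open set $\mathcal G$, this projector is unique and analytic in $X$, and $\nabla g=\xi$.

The Riemannian gradient of $f$ in $P$ vanishes on $\Sigma$. Hence a feasible pair in $\Sigma$ is critical for (1.1) if and only if $\Pi\xi=0$. Moreover, along any $C^1$ curve $(X(t),P(t))$ in $\Sigma$,
$$\tfrac{\mathrm d}{\mathrm dt}\,g(X(t))=\langle\xi,X'(t)\rangle. \tag{2.1}$$

For a monomial embedding and $(X,P)\in\Sigma$, let $Y=P\Phi(X)$ in Case study 2.1 and $Y=\Phi(X)P$ in Case study 2.2. Let $R=\Phi(X)-Y$. Then $Y$ is a best approximation of $\Phi(X)$ of rank at most $r$. Since $P$ commutes with $G$,
$$RY^\top=0,\quad R^\top Y=0,\quad g(X)=\|R\|^2,\quad \langle\xi,H\rangle=2\langle R,\mathrm D\Phi(X)[H]\rangle. \tag{2.2}$$

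The required number of measurements is governed by a set $\mathcal H$ and an integer $\kappa$.

- For monomial embeddings, let $\varphi^h$ and $\Phi^h$ consist of the rows of degree exactly $d$. Put $\mathcal H=\{X:\operatorname{rank}\Phi^h(X)\le r\}$, and let $\kappa$ be the largest integer with $\binom{\kappa+d-1}{d}\le r$.
- For the Gaussian kernel, let $\mathcal H$ consist of the matrices whose columns lie in an affine subspace of dimension at most $r-1$, and let $\kappa=r-1$.

In both cases we define
$$\bar m=rn+\kappa(s-r). \tag{2.3}$$
For $d=2$ we have $\kappa<\sqrt{2r}$. For example, points on $n/2$ planes can form a matrix of full rank $n$, while their quadratic features have rank at most $3n$. With $r\le3n$, the sampling ratio $\bar m/(ns)$ is at most $\sqrt{6/n}+3n/s$.

**Lemma 2.1.** *The set $\mathcal H$ has dimension at most $\bar m$. The complement of $\mathcal G$ has dimension at most $ns-1$.*

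*Proof.* See Appendix B. ∎

The next lemma is used both at infinity and at the critical points.

**Lemma 2.2 (Radial monotonicity).** *Let $(X,P)\in\Sigma$. Then $\langle\xi,X\rangle\ge0$. If equality holds, then $\xi=0$ and $X\in\mathcal H$.*

*Proof.* For a monomial embedding, let $J$ be the diagonal matrix of the degrees of the features. Euler's identity gives $\mathrm D\Phi(X)[X]=J\Phi(X)$. By (2.2), $\langle R,JY\rangle=\operatorname{trace}(JYR^\top)=0$, so
$$\langle\xi,X\rangle=2\langle R,JR\rangle\ge0 .$$
Equality means that all rows of $R$ of positive degree vanish. Then $\xi=0$, because the constant feature has zero derivative. Also $\Phi^h(X)$ is then a submatrix of $Y$, so $X\in\mathcal H$.

For the Gaussian kernel, the $i$-th column of $\xi$ is
$$\frac2{\sigma^2}\sum_jP_{ij}G_{ij}\,(x_i-x_j). \tag{2.4}$$
Thus $\xi=2\sigma^{-2}X\Lambda$, where $\Lambda=\operatorname{diag}((P\odot G)\mathbf 1)-P\odot G$. Choose orthonormal eigenvectors $u_i$ of $G$ with $P=\sum_{i\le r}u_iu_i^\top$. For $w\in\mathbb R^s$ and $W=\operatorname{diag}(w)$,
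$$w^\top\Lambda w=\operatorname{trace}(W^2PG)-\operatorname{trace}(PWGW)=\sum_{i\le r}\sum_{j=1}^s(\lambda_i-\lambda_j)(u_i^\top Wu_j)^2 .$$
The terms with $j\le r$ cancel in pairs, and the others are nonnegative. So $\Lambda\succeq0$, and $\langle\xi,X\rangle=2\sigma^{-2}\operatorname{trace}(X\Lambda X^\top)\ge0$. Equality forces $X\Lambda=0$, that is, $\xi=0$.

The entries of $G$ are positive. By the Perron–Frobenius theorem, $\lambda_1$ is simple and $u_1$ has no zero entry. The terms with $i=1$ show that $w\odot u_1\in\operatorname{range}P$ for all $w\in\ker\Lambda$. Hence $\dim\ker\Lambda\le r$. If $X\Lambda=0$, this kernel contains $\mathbf 1$ and the rows of $X$, so $X\in\mathcal H$. ∎

## 3 The alternating minimization algorithm

**Algorithm 1 ([7]).** Given $X_0\in\mathcal L$, $\alpha_0>0$ and $\beta,\tau,\theta\in(0,1)$, repeat for $k=0,1,\dots$

1. Compute $P_k$ with $(X_k,P_k)\in\Sigma$ by a truncated SVD. Put $\xi_k=\xi(X_k,P_k)$ and $\gamma_k=\|\Pi\xi_k\|$. Stop if $\gamma_k=0$.
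2. Starting from $V=X_k$, update $V\leftarrow V-\alpha H$. Here $H=\Pi\xi(V,P_k)$, and $\alpha$ is the largest of $\alpha_0,\tau\alpha_0,\tau^2\alpha_0,\dots$ such that
$$f(V-\alpha H,P_k)\le f(V,P_k)-\beta\alpha\|H\|^2 .$$
The *simple* variant does this once. The *adaptive* variant repeats it until $\|\Pi\xi(V,P_k)\|\le\theta\gamma_k$.
3. Set $X_{k+1}=V$.

These variants are Algorithm 4 of [7] and its Algorithm 2 with the adaptive inner tolerance, both with zero final tolerances. A run that stops is extended as a constant sequence. We write $n_k$ for the number of gradient steps in iteration $k$, and $\ell_k\ge\|X_{k+1}-X_k\|$ for the sum of their lengths.

The two results of this section hold for every $\mathcal A$. They follow [1] and [7], and we claim no novelty for them.

**Lemma 3.1.** *The step sizes used at points of a bounded set have a lower bound $\underline\alpha>0$. Each $n_k$ is finite, and*
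$$g(X_k)-g(X_{k+1})\ge\beta\theta\gamma_k\ell_k. \tag{3.1}$$

*Proof.* All trial points issued from a bounded set lie in a ball. On this ball $\xi(\cdot,P)$ has a Lipschitz constant $L$ independent of $P$. The test is passed whenever $\alpha\le2(1-\beta)/L$, which gives the first claim.

Every step of iteration $k$ has $\|H\|\ge\theta\gamma_k$, so it lowers $f$ by at least $\beta\theta\gamma_k$ times its length. Since $f\ge0$, the inner iterates stay in a bounded set. Each step then has length at least $\underline\alpha\theta\gamma_k$, so there are finitely many. Summing the decreases gives (3.1). ∎

**Proposition 3.2.** *Either $\|X_k\|\to\infty$, or $\sum_k\ell_k<\infty$. In the second case $X_k$ has a limit $X_*$, and the following hold.*

*(a) Every accumulation point of $(z_k)$ is critical.*

*(b) If $X_*\in\mathcal G$, then $\operatorname{dist}(z_k,z_{k+1})=O(\ell_k)$.*

*(c) Suppose that $\gamma_k^2\ge\mu\,(g(X_k)-g(X_*))$ for some $\mu>0$ and all large $k$. Then $(n_k)$ is bounded, and $\gamma_k$ and $\sum_{j\ge k}\ell_j$ are $O(q^k)$ for some $q\in(0,1)$.*

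*Proof.* We may assume that the run does not stop. Put $v=\lim g(X_k)$ and $\Delta_k=g(X_k)-v>0$. Suppose that $\liminf\|X_k\|<\rho-1$ for some $\rho$.

The Łojasiewicz inequality (Appendix A) gives $c_0>0$ and $\vartheta\in[\frac12,1)$ such that $\gamma_k\ge c_0\Delta_k^\vartheta$ for all large $k$ with $\|X_k\|\le\rho$. For these $k$, concavity and (3.1) give
$$\ell_k\le C\big(\Delta_k^{1-\vartheta}-\Delta_{k+1}^{1-\vartheta}\big),\qquad C=\frac1{(1-\vartheta)\beta\theta c_0}. \tag{3.2}$$
Pick a large $k$ with $\|X_k\|\le\rho-1$ and $C\Delta_k^{1-\vartheta}\le1$. By induction, all later iterates have norm at most $\rho$ and satisfy (3.2). Hence $\sum\ell_k<\infty$.

All inner iterates now lie in one bounded set. Thus $\gamma_k\le\ell_k/\underline\alpha\to0$, which proves (a). Part (b) holds because the leading projector is Lipschitz near a point of $\mathcal G$.

Under the hypothesis of (c), for large $k$,
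$$\Delta_k-\Delta_{k+1}\ge n_k\beta\underline\alpha\theta^2\gamma_k^2\ge n_k\beta\underline\alpha\theta^2\mu\,\Delta_k .$$
So $n_k$ is bounded and $\Delta_k$ decays geometrically. Finally, (3.2) holds with $\vartheta=\frac12$, which gives $\underline\alpha\gamma_k\le\sum_{j\ge k}\ell_j=O(\sqrt{\Delta_k})$. ∎

## 4 Boundedness of the iterates

We first record which sets a generic operator avoids.

**Lemma 4.1.** *Fix $e\in\mathbb R^m$.*

*(a) Let $S$ be a definable set of nonzero matrices with $\dim S<m$. For almost every $\mathcal A$, no $Z\in S$ satisfies $\mathcal A(Z)=e$.*

*(b) Let $S$ be a definable set of pairs of nonzero matrices. Assume $\dim S\le ns-1$ if $e\ne0$, and $\dim S\le ns-2$ if $e=0$. For almost every $\mathcal A$, no $(Z,\zeta)\in S$ satisfies both $\mathcal A(Z)=e$ and $\Pi\zeta=0$.*

*Proof.* By (D3), it suffices to show that the exceptional operators form a set of dimension less than $mns$. In (a), each $Z$ imposes $m$ independent linear conditions on $\mathcal A$, and the claim follows.

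In (b), $\Pi\zeta=0$ means that $\zeta=\mathcal A^\top y$ for some $y\neq0$. Then $\langle y,e\rangle=\langle\zeta,Z\rangle$. If $e\ne0$, this confines $y$ to a hyperplane. In both cases the possible triples $(Z,\zeta,y)$ form a set of dimension at most $ns+m-2$. For each triple, the operators with $\mathcal A(Z)=e$ and $\mathcal A^\top y=\zeta$ form an affine space of dimension $(m-1)(ns-1)$. The total is at most $mns-1$. ∎

### 4.1 Monomial embeddings

**Proposition 4.2.** *For a monomial embedding, $m>\bar m$ and almost every $\mathcal A$, the sublevel sets of $g$ on $\mathcal L$ are bounded.*

*Proof.* By Lemmas 2.1 and 4.1(a), we may assume that $\ker\mathcal A\cap\mathcal H=\{0\}$. Suppose that $X_j\in\mathcal L$, that $\|X_j\|\to\infty$, and that $g(X_j)$ is bounded. Along a subsequence, $Z_j=X_j/\|X_j\|$ tends to a matrix $Z\in\ker\mathcal A$ of norm one. By homogeneity, $\Phi^h(Z_j)$ is within $\sqrt{g(X_j)}/\|X_j\|^d$ of a matrix of rank at most $r$. Hence $Z\in\mathcal H$, a contradiction. ∎

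### 4.2 Gaussian kernel

Here $0\le g\le s-r$, so coercivity is not available. We prove instead a gradient inequality for $\xi$ on the whole space, and then show that a generic projection $\Pi$ preserves it at infinity.

The first lemma adapts the curve argument of Kurdyka [13], with the weight used for asymptotic critical values in [14]. Radial monotonicity is what makes the argument work on an unbounded set.

**Lemma 4.3 (Weighted gradient inequality).** *For every $v\in\mathbb R$ there are $\epsilon>0$ and a nonincreasing integrable function $\omega:(0,\epsilon)\to(0,\infty)$ such that*
$$(1+\|X\|)\,\|\xi(X,P)\|\;\omega\big(g(X)-v\big)\ge1$$
*for all $(X,P)\in\Sigma$ with $v<g(X)<v+\epsilon$.*

*Proof.* The level set $\{g=v+t\}$ is either empty for all small $t>0$, and then there is nothing to prove, or nonempty for all small $t>0$. In the second case define
$$\chi(t)=\inf\{(1+\|X\|)\|\xi\|:(X,P)\in\Sigma,\ g(X)=v+t\},\qquad \tilde\chi(t)=\max\{2\chi(t),t\}.$$
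Since $\tilde\chi>\chi$, (D1) and (D2) give a definable $C^1$ curve $(X(t),P(t))\in\Sigma$, for $0<t<\epsilon$, with
$$g(X(t))=v+t,\qquad (1+\|X(t)\|)\,\|\xi\|\le\tilde\chi(t).$$
By (2.1), $\langle\xi,X'\rangle=1$.

If $X(t)$ is bounded as $t\downarrow0$, we use $1/\tilde\chi\le\|X'\|$. Otherwise $\rho=\|X\|$ tends to infinity as $t\downarrow0$, and $\rho'\le0$ after shrinking $\epsilon$. Writing $X=\rho Z$, we get from Lemma 2.2
$$1=\rho'\langle\xi,Z\rangle+\rho\langle\xi,Z'\rangle\le\tilde\chi\,\|Z'\|.$$
Bounded definable curves have finite length, so in both cases $1/\tilde\chi$ is integrable near $0$.

Near $0$, either $\tilde\chi(t)=t$ throughout or $\tilde\chi=2\chi$ throughout. Integrability excludes the first case. So $\chi$ is positive and $1/\chi$ is integrable near $0$, and by (D2) it is monotone there. Take $\omega=1/\chi$ if it is nonincreasing. Otherwise $1/\chi$ is bounded near $0$, and a constant $\omega$ will do. ∎

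For $v\in\mathbb R$, consider sequences $(X_j,P_j)\in\Sigma$ with
$$\xi(X_j,P_j)\ne0,\qquad\|X_j\|\to\infty,\qquad g(X_j)>v,\qquad g(X_j)\to v .$$
Let $\mathcal N_v$ be the set of pairs $(Z,\zeta)$ with $\langle Z,\zeta\rangle=0$ that are limits of $(X/\|X\|,\ \xi/\|\xi\|)$ along such sequences. This set is definable. The next lemma is a one-sided analogue at infinity of Thom's condition for definable functions [16].

**Lemma 4.4 (Limiting directions).** *The set $\mathcal N_v$ has dimension at most $ns-2$.*

*Proof.* We first show that the form $\langle\zeta,\mathrm dZ\rangle$ vanishes on every $C^2$ cell of $\mathcal N_v$. If it does not, there is a definable $C^1$ curve $(Z_0(u),\zeta_0(u))$ in $\mathcal N_v$ with $\langle\zeta_0,Z_0'\rangle>0$ on an open interval.

For $(X,P)\in\Sigma$ with $X\neq0$ and $\xi\ne0$, write
$$t=g(X)-v,\qquad w=1/\|X\|,\qquad Z=wX,\qquad\zeta=\xi/\|\xi\|.$$
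By (D1) we can choose such a pair as a definable function of $u$ and $\epsilon\in(0,1)$, in such a way that
$$0<t<\epsilon,\qquad0<w<\epsilon,\qquad\|Z-Z_0(u)\|+\|\zeta-\zeta_0(u)\|<\epsilon .$$
By (D2), there is a rectangle $[u_0,u_1]\times(0,\epsilon_0]$, with $u_0<u_1$, on which this choice is $C^1$ and each of
$$t_\epsilon,\qquad w_\epsilon,\qquad W:=t_uw_\epsilon-t_\epsilon w_u$$
has constant sign, possibly zero. Subscripts denote partial derivatives here. As $t$ and $w$ are positive and tend to zero with $\epsilon$, we have $t_\epsilon>0$ and $w_\epsilon>0$.

Consequently, for small $\delta>0$, the level sets $\{t=\delta\}$ and $\{w=\delta\}$ are graphs of $C^1$ functions $\epsilon(u)$ over $[u_0,u_1]$. These functions tend to zero uniformly as $\delta\to0$, because $\min_ut(u,\epsilon)$ and $\min_uw(u,\epsilon)$ are positive for each $\epsilon$.

Substituting $X=Z/w$ in (2.1) gives
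$$\langle\zeta,\mathrm dZ\rangle=\frac w{\|\xi\|}\,\mathrm dt+\frac{\langle\zeta,Z\rangle}w\,\mathrm dw. \tag{4.1}$$
Both coefficients are nonnegative, by Lemma 2.2. Along $\{t=\delta\}$ we have $\mathrm dw/\mathrm du=-W/t_\epsilon$. Along $\{w=\delta\}$ we have $\mathrm dt/\mathrm du=W/w_\epsilon$. Choose the first family of level curves if $W\ge0$, and the second otherwise.

By (4.1), this yields curves $(Z_\delta(u),\zeta_\delta(u))$ with $\langle\zeta_\delta,Z_\delta'\rangle\le0$. They converge uniformly to $(Z_0,\zeta_0)$, and their lengths are uniformly bounded by (D2). Integration by parts on $[u_0,u_1]$ gives
$$0\ge\int\langle\zeta_\delta-\zeta_0,Z_\delta'\rangle+\Big[\langle\zeta_0,Z_\delta\rangle\Big]_{u_0}^{u_1}-\int\langle\zeta_0',Z_\delta\rangle\ \longrightarrow\ \int\langle\zeta_0,Z_0'\rangle>0 .$$
This contradiction shows that the form vanishes on each cell.

Let $T$ be the tangent space of a cell at $(Z,\zeta)$. Differentiating $\|Z\|=\|\zeta\|=1$ and $\langle Z,\zeta\rangle=0$, and using $\langle\zeta,\mathrm dZ\rangle=0$, we find $T\subset F\times F$ with $F=\{Z,\zeta\}^\perp$. The exterior derivative of $\langle\zeta,\mathrm dZ\rangle$ also vanishes on $T$. So $T$ is isotropic for the standard symplectic form of $F\times F$, and $\dim T\le\dim F=ns-2$. ∎

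**Theorem 4.5.** *For the Gaussian kernel, any $1\le m<ns$ and almost every $\mathcal A$, every run of Algorithm 1 satisfies $\sum_k\ell_k<\infty$, whatever $b$ and $X_0$.*

*Proof.* For a partition $\pi$ of $\{1,\dots,s\}$, let $G_\pi$ be $G$ with all entries between different classes set to zero. Put $f_\pi=\operatorname{trace}((I-P)G_\pi)$. Let $T_\pi$ be the space of matrices whose columns are constant on each class. The function $f_\pi$ is invariant under translations of $X$ by $T_\pi$.

Let $\mathcal V$ collect the critical values of all the $f_\pi$ on $\mathbb R^{n\times s}\times\mathrm{Grass}(s,r)$. This set is finite by (D4), and it does not depend on $\mathcal A$. Almost every $\mathcal A$ has the following two properties, the second by Lemmas 4.4 and 4.1(b).

1. The restriction of $\mathcal A$ to each $T_\pi$ is injective or surjective.
2. For $v\in\mathcal V$, no $(Z,\zeta)\in\mathcal N_v$ satisfies $\mathcal A(Z)=0$ and $\Pi\zeta=0$.

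Fix such an operator. By Proposition 3.2, it suffices to exclude a run with $\|X_k\|\to\infty$. For such a run, put $v=\lim g(X_k)$ and $\Delta_k=g(X_k)-v>0$. We claim that
$$\gamma_k\ge c_0\|\xi_k\|\quad\text{for some }c_0>0\text{ and all large }k. \tag{4.2}$$

Suppose instead that $\gamma_k/\|\xi_k\|\to0$ along a subsequence. Refine it so that $P_k\to\bar P$, $X_k/\|X_k\|\to Z$ and $\xi_k/\|\xi_k\|\to\zeta$. Then $\mathcal A(Z)=0$ and $\Pi\zeta=0$. In particular $Z\perp\zeta$, so $(Z,\zeta)\in\mathcal N_v$.

Refine again, so that each difference of two columns of $X_k$ converges or tends to infinity in norm. The convergent differences define a partition $\pi$, and $Z\in T_\pi$. Thus $\mathcal A$ is not injective on $T_\pi$, and property 1 gives $\mathcal A(T_\pi)=\mathbb R^m$.

Subtract from each column of $X_k$ the first column of its class. The resulting matrices converge to some $\bar X$. The Gaussian and its gradient vanish at infinity, so (2.4) gives
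$$G(X_k)\to G_\pi(\bar X),\qquad\xi_k\to\bar\xi:=\nabla_Xf_\pi(\bar X,\bar P).$$
It follows that $\bar P$ minimizes $f_\pi(\bar X,\cdot)$, with value $v$. Now $\bar\xi=\|\bar\xi\|\zeta=\mathcal A^\top y$ for some $y$, while $\bar\xi\perp T_\pi$ by invariance. Hence $y\perp\mathcal A(T_\pi)$, and $\bar\xi=0$. Therefore $v\in\mathcal V$, which contradicts property 2. This proves (4.2).

For large $k$, Lemma 4.3, (3.1) and (4.2) give
$$a_k:=\int_{\Delta_{k+1}}^{\Delta_k}\omega\ \ge\ \omega(\Delta_k)\,\beta\theta\gamma_k\ell_k\ \ge\ \frac{\beta\theta c_0\,\ell_k}{1+\|X_k\|}.$$
Thus $1+\|X_{k+1}\|\le(1+\|X_k\|)\big(1+a_k/(\beta\theta c_0)\big)$. Since $\sum a_k<\infty$, the iterates are bounded, a contradiction. ∎

## 5 Spectral gap and nondegeneracy at the limit

### 5.1 Assumptions

The truncated SVD is ambiguous when $\lambda_r=\lambda_{r+1}$, so a rule has to be fixed.

**A1 (Tie-breaking).** *The projector $P_k$ is a fixed semialgebraic function of the matrix $G(X_k)$.*

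Such rules exist by semialgebraic choice, and any of them will do. A run that meets no exact tie does not depend on the rule.

**A2 (Data).** *Either $\eta\ne0$, or the embedding is one of the two kernels and $n\ge4$.*

Nothing is assumed about $M$. Remark 5.1 treats the cases outside A2.

### 5.2 Limits other than the true matrix

Let $P(X)$ be the projector selected by A1, and let $\Gamma\subset\Sigma$ be the closure of the graph of $X\mapsto P(X)$. Every accumulation point of every run lies in $\Gamma$. Let $\Gamma_0$ consist of the pairs in $\Gamma$ with $X\notin\mathcal G$. Such a pair lies either in the frontier of the graph or in the part of the graph over the complement of $\mathcal G$. By (D3) and Lemma 2.1,
$$\dim\Gamma_0\le ns-1. \tag{5.1}$$

For exact measurements, Lemma 4.1(b) requires one dimension less. In that case every critical pair is a zero of
$$h(X,P)=\langle\xi(X,P),X-M\rangle,$$
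since $X-M\in\ker\mathcal A$. On $\mathcal G$ we regard $h$ as an analytic function of $X$ alone. Define
$$S_1=\{(X,P)\in\Gamma_0:\xi\ne0,\ h=0\},\qquad S_2=\{X\in\mathcal G:\nabla g\ne0,\ h=0,\ \nabla h=0\}.$$

**Lemma 5.1.** *For either kernel and $n\ge4$, the sets $S_1$ and $S_2$ have dimension at most $ns-2$.*

*Proof.* For $U\in SO(n)$ we have $G(UX)=G(X)$ and $\xi(UX,P)=U\xi(X,P)$. So the action $X\mapsto UX$ preserves
$$T_1=\{(X,P)\in\Gamma_0:\xi\ne0\}\qquad\text{and}\qquad T_2=\{X\in\mathcal G:\nabla g\ne0\}.$$
The set $\{(U,z)\in SO(n)\times T_i:Uz\in S_i\}$ is in definable bijection with $SO(n)\times S_i$. We will show that, for each $z\in T_i$, the set $\{U:Uz\in S_i\}$ has codimension at least $i$. By (D3) this gives $\dim S_i\le\dim T_i-i$, and the lemma follows from (5.1).

Fix $(X,P)\in\Sigma$ with $\xi\neq0$, and consider
$$\phi(U)=h(UX,P)=a-\operatorname{trace}(U\xi M^\top),\qquad a=\langle\xi,X\rangle .$$
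By Lemma 2.2, $a>0$. The function $\phi$ is analytic on the connected group $SO(n)$, and its Haar mean is $a$. So its zero set has codimension at least one. This settles $i=1$.

If $UX\in S_2$, then $U$ is both a zero and a critical point of $\phi$. Thus $B=U\xi M^\top$ is symmetric with trace $a$. Let $\mu_1,\dots,\mu_n$ be its eigenvalues. For skew-symmetric $\Omega$, written in an eigenbasis of $B$,
$$\phi(e^\Omega U)=\tfrac12\sum_{j<l}(\mu_j+\mu_l)\,\Omega_{jl}^2+O(\|\Omega\|^3).$$
At least two of the sums $\mu_j+\mu_l$ are nonzero. Otherwise, after relabelling, all of them vanish except possibly $\mu_1+\mu_2$. The index triples $\{1,3,4\}$ and $\{2,3,4\}$ then force $\mu_1=\dots=\mu_4=0$. Every remaining eigenvalue equals $-\mu_3=0$, contradicting $a>0$.

So the Hessian of $\phi$ at $U$ has rank at least two. By the implicit function theorem, the critical points of $\phi$ near $U$ lie in a submanifold of codimension two. This settles $i=2$. ∎

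**Proposition 5.2.** *Assume A1, A2 and $m>\bar m$. For almost every $\mathcal A$, the following holds. If $(X,P)\in\Gamma$ is critical for (1.1) and $X\ne M$, then $X\in\mathcal G$ and the Hessian of $g|_{\mathcal L}$ at $X$ is nonsingular. There are finitely many such pairs.*

*Proof.* At such a pair, $Z=X-M$ is nonzero, $\mathcal A(Z)=\eta$ and $\Pi\xi=0$. By Lemma 4.1(a), applied to $(\mathcal H-M)\setminus\{0\}$, we may assume that $X\notin\mathcal H$. Lemma 2.2 then gives $\xi\ne0$.

Next we apply Lemma 4.1(b) to the pairs $(X-M,\xi)$ with both components nonzero. If $\eta\ne0$, we take those coming from $\Gamma_0$ and use (5.1). If $\eta=0$, we take those coming from $S_1$ and $S_2$ and use Lemma 5.1. Let $\mathcal G'$ be the open set $\{X\in\mathcal G:X\ne M,\ \nabla g(X)\ne0\}$, with the relatively closed set $S_2$ removed when $\eta=0$. We conclude that, for almost every $\mathcal A$, all the pairs in question have $X\in\mathcal G'$.

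To prove nondegeneracy, consider on $\mathcal G'\times\mathbb R^m\times\mathbb R^{m\times ns}$ the analytic map
$$\Psi(X,y,\mathcal A)=\big(\nabla g(X)-\mathcal A^\top y,\ \ \mathcal A(X-M)-\eta\big).$$
At a zero of $\Psi$, both $y$ and $Z=X-M$ are nonzero. Let $(V,w)$ be orthogonal to the range of $\mathrm D\Psi$ there, and view $V$ and $Z$ as vectors in $\mathbb R^{ns}$.

- Varying $\mathcal A$ gives $wZ^\top=yV^\top$. Hence $(V,w)=t(Z,y)$ for some $t\in\mathbb R$.
- Varying $y$ gives $\mathcal A(V)=0$, that is, $t\eta=0$.
- Varying $X$ gives $0=\nabla^2g(X)[V]+\mathcal A^\top w=t\big(\nabla^2g(X)[Z]+\nabla g(X)\big)=t\nabla h(X)$.

If $\eta=0$, then $h(X)=0$ and $X\notin S_2$, so $\nabla h(X)\ne0$. Thus $t=0$ in all cases, and zero is a regular value of $\Psi$. By parametric transversality (Appendix A), for almost every $\mathcal A$ the matrix
$$\begin{pmatrix}\nabla^2g(X)&-\mathcal A^\top\\ \mathcal A&0\end{pmatrix}$$
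is invertible at every zero of $\Psi(\cdot,\cdot,\mathcal A)$. This makes the Hessian of $g|_{\mathcal L}$ nonsingular. The pairs in question therefore form a discrete definable set, which is finite. ∎

**Remark 5.1.** Suppose that A2 fails, so that $\eta=0$. Then Lemma 5.1, Proposition 5.2 and the results of Section 6 still hold with $tM$ in place of $M$, for all but finitely many $t>0$. Indeed, where $\xi\ne0$, put $\psi=\langle\xi,M\rangle/\langle\xi,X\rangle$. The function $h$ associated with $tM$ is $\langle\xi,X\rangle(1-t\psi)$. So $S_1$ is a level set of $\psi$ on $T_1$, and only finitely many level sets can have dimension $ns-1$. The set $S_2$ is empty unless $1/t$ is one of the finitely many critical values of $\psi$ on $T_2$.

### 5.3 The true matrix

Consider a monomial embedding with $\eta=0$ and $r_*:=\operatorname{rank}\Phi(M)\le r$. If $r>r_*$, there is no gap at $M$. Let $Q$ project onto the orthogonal complement of $\operatorname{range}\Phi(M)$, and define
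$$\kappa_M=\max_i\dim\ker\big(Q\,\mathrm D\varphi(m_i)\big),\qquad\bar m_M=rn+(\kappa_M+r-r_*)(s-r). \tag{5.2}$$
The equations $Q\varphi(x)=0$ are the linear relations among the features that hold on the data. The integer $\kappa_M$ is the largest dimension of the tangent space that they define at a data point.

**Lemma 5.3.** *In this setting, let $m>\bar m_M$. For almost every $\mathcal A$ there is $\mu>0$ such that $\|\Pi\xi\|^2\ge\mu\,g(X)$ for all $(X,P)\in\Sigma$ with $X\in\mathcal L$ close to $M$.*

*Proof.* Let $\mathcal T$ be the set of $Z$ for which
$$B(Z)=\begin{pmatrix}\Phi(M)\\ Q\,\mathrm D\Phi(M)[Z]\end{pmatrix}$$
has rank at most $r$. For $Z\in\mathcal T$, some $r$ columns of $B(Z)$ span its range $S$. Fix the corresponding columns of $Z$. The space $S$ is then fixed, and it projects onto $\operatorname{range}\Phi(M)$. So, for each $j$, the affine space $\{w:(\varphi(m_j),w)\in S\}$ has dimension at most $r-r_*$. Each remaining column of $Z$ is thus confined to an affine space of dimension at most $\kappa_M+r-r_*$. Hence $\dim\mathcal T\le\bar m_M$. By Lemma 4.1(a), we may assume that $\mathcal T\cap\ker\mathcal A=\{0\}$.

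We claim that for some $\mu>0$,
$$g(M+Z)\ge\mu\|Z\|^2\quad\text{for all small }Z\in\ker\mathcal A. \tag{5.3}$$
Otherwise there are $t_j\downarrow0$ and matrices $Z_j\to Z$ of norm one in $\ker\mathcal A$ with $g(M+t_jZ_j)=o(t_j^2)$. The best rank-$r$ approximations of $\Phi(M+t_jZ_j)$ then satisfy
$$Y_j=\Phi(M)+t_j\mathrm D\Phi(M)[Z]+o(t_j).$$
Stacking $Y_j$ on top of $QY_j/t_j$ gives matrices of rank at most $r$ that converge to $B(Z)$. So $Z\in\mathcal T$, a contradiction.

Now let $X=M+Z\in\mathcal L$ and $(X,P)\in\Sigma$. Since $r_*\le r$, we have $\|R\|\le\|\Phi(X)-\Phi(M)\|=O(\|Z\|)$. Let $Q_1$ and $Q_2$ project onto the column and row spaces of $R$. By (2.2), $Q_1\Phi(X)=R=\Phi(X)Q_2$. Hence $Q_1\Phi(M)$ and $\Phi(M)Q_2$ are $O(\|Z\|)$. With the pseudoinverse $\Phi(M)^+$, this gives
$$\langle R,\Phi(M)\rangle=\big\langle R,\ Q_1\Phi(M)\,\Phi(M)^+\,\Phi(M)Q_2\big\rangle=O(\|Z\|^3).$$
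We also have $\mathrm D\Phi(X)[Z]=\Phi(X)-\Phi(M)+O(\|Z\|^2)$. Therefore (2.2) and (5.3) give, for small $Z\neq0$,
$$\|\Pi\xi\|\,\|Z\|\ge\langle\xi,Z\rangle=2g(X)+O(\|Z\|^3)\ge g(X)\ge\sqrt{\mu\,g(X)}\;\|Z\| .$$
The case $Z=0$ is trivial. ∎

## 6 Convergence of the iterates

We can now state the main result.

**Theorem 6.1.** *Fix one of the three embeddings, a matrix $M$ and a vector $\eta$. Assume A1, A2 and*
$$rn+\kappa(s-r)<m<ns .$$
*For almost every $\mathcal A$, every run of either variant of Algorithm 1, from any $X_0\in\mathcal L$, has the following properties.*

*(i) The sequence $(X_k)$ is bounded and has finite length. Its limit $X_*$ belongs to a finite set that does not depend on $X_0$. Every accumulation point of $(z_k)$ is critical.*

*(ii) Suppose that $X_*\ne M$, which is automatic if $\eta\ne0$. Then $\lambda_r>\lambda_{r+1}$ at $X_*$, and $X_*$ is a nondegenerate critical point of $g|_{\mathcal L}$. For some $q\in(0,1)$,*
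$$\sum_{j\ge k}\operatorname{dist}(z_j,z_{j+1})=O(q^k).$$

*(iii) Suppose that $X_*=M$ and that $\lambda_r>\lambda_{r+1}$ at $M$. Then (1.2) holds.*

*(iv) Suppose that $X_*=M$, that the embedding is monomial with $r\ge\operatorname{rank}\Phi(M)$, and that $m>\bar m_M$. Then $\|X_k-M\|=O(q^k)$ for some $q\in(0,1)$.*

*Proof.* Take $\mathcal A$ outside the null sets of Proposition 4.2 or Theorem 4.5, of Proposition 5.2 and, for (iv), of Lemma 5.3. The iterates are bounded by the first two results. Proposition 3.2 then gives finite length and criticality.

Since the Grassmann manifold is compact, $(z_k)$ has an accumulation point $(X_*,P_*)\in\Gamma$. Proposition 5.2 leaves finitely many possibilities for $X_*$ besides $M$. This proves (i).

If $X_*\ne M$, the same proposition gives the gap and nondegeneracy. For $X\in\mathcal L$ near $X_*$, Taylor's theorem gives constants $c_0,C>0$ with
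$$\|\Pi\nabla g(X)\|\ge c_0\|X-X_*\|,\qquad |g(X)-g(X_*)|\le C\|X-X_*\|^2 .$$
So parts (b) and (c) of Proposition 3.2 apply, which proves (ii).

Part (iii) follows from Proposition 3.2(b). In (iv), $M\in\mathcal L$ forces $\eta=0$, and we combine Lemma 5.3 with Proposition 3.2(c). ∎

The standing choice in [7] is $r=\operatorname{rank}\Phi(M)$. With this choice $M$ has a gap. Parts (ii) and (iii) then give the whole conclusion of [7, Theorem 7.8] for every run, with none of its three hypotheses.

**Corollary 6.2 (Complexity).** *In the setting of Theorem 6.1, suppose that $\eta\ne0$, or that the embedding is monomial with $r\ge\operatorname{rank}\Phi(M)$ and $m>\bar m_M$. For almost every $\mathcal A$, every run reaches $\|\operatorname{grad}f(z_k)\|\le\varepsilon$ after $O(\log(1/\varepsilon))$ SVDs and gradient steps.*

*Proof.* We have $\|\operatorname{grad}f(z_k)\|=\gamma_k$. The preceding proof shows that Proposition 3.2(c) applies to every run. ∎

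The constants here depend on the instance and on the run. Unlike those in the $O(\varepsilon^{-2})$ bound of [7], they are not explicit.

## 7 Examples

### 7.1 Overestimating the rank

Theorem 6.1 makes no claim about $(P_k)$ when $X_*=M$ and $M$ has no gap. In [7], the need for a gap is attributed to the method of proof. This is true for the matrices but not for the subspaces, as we now show with the default kernel and line search parameters of [7].

**Proposition 7.1.** *Take the monomial kernel with $d=2$ and $c=1$. Let $n=s=4$, $r=2$, $M=0$, $\eta=0$ and $m=14$, so that $m>\bar m=\bar m_M=10$. Use the simple variant with $\alpha_0=2$, $\tau=\frac12$ and $\beta=10^{-4}$. For every $\mathcal A$ in a nonempty open set, there is a run for which every $X_k$ lies in $\mathcal G$, $X_k\to M$ linearly, and $(P_k)$ does not converge.*

*Proof.* Let $e_1,e_2,e_3$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^4$, with indices taken modulo 3. Let $\mathcal A_0$ have kernel
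$$\mathcal L_0=\Big\{\sum_iy_ie_ie_i^\top:\ y_1+y_2+y_3=0\Big\}.$$
Put $P^{(i)}=\frac14\mathbf 1\mathbf 1^\top+e_ie_i^\top$. Where $y_i\ne0$, define coordinates $(a,t)$ of index $i$ by
$$(y_i,y_{i+1},y_{i+2})=a\,(2,\,-1+t,\,-1-t).$$
Let $C_i$ be the cone on which $a\ne0$ and $\frac25\le t\le\frac34$. On $C_i$, $|y_i|$ is strictly larger than the other two absolute values.

*The iteration at small scale.* Let $X=\epsilon Z$, where $\epsilon\to0$ and $Z\to Z_0\in C_i$. We have
$$G(X)=\mathbf 1\mathbf 1^\top+2\epsilon^2Z^\top Z+O(\epsilon^4).$$
The leading eigenvector is $u=\mathbf 1/2+O(\epsilon^2)$, and $\epsilon^{-2}(I-uu^\top)G(I-uu^\top)\to2Z_0^2$. The largest eigenvalue of this limit is simple, with eigenvector $e_i$. Hence $X\in\mathcal G$ eventually, and $P=P(X)\to P^{(i)}$.

The step from $X$, divided by $\epsilon$, is the Armijo step from $Z$ for the function
$$V\mapsto\epsilon^{-2}\big(f(\epsilon V,P)-f(0,P)\big).$$
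This function converges to $2\|V(I-P^{(i)})\|^2$, in $C^1$ on compact sets. On $\mathcal L_0$ the limit equals $4a^2(1+t^2)$.

*The limiting step.* For the limit function on $\mathcal L_0$, a step of size $\alpha$ multiplies the components along $(2,-1,-1)$ and $(0,1,-1)$ by $1-4\alpha/3$ and $1-4\alpha$. Since $t>\frac13$, the sizes $2$ and $1$ strictly increase the cost. The size $\frac12$ lowers it by $32a^2/9$, while the squared gradient norm is $a^2(32/3+32t^2)<30a^2$. So $\alpha=\frac12$ passes the test strictly.

The new point is $a(\frac23,-\frac13-t,-\frac13+t)$. Its norm is less than $0.6$ times the old norm. Its coordinates of index $i+1$ are
$$a'=-\frac a2\Big(\frac13+t\Big)\ne0,\qquad t'=\frac{1-t}{1/3+t}.$$
At $t=\frac25$ we get $t'=\frac9{11}>\frac34$. At $t=\frac34$ we get $t'=\frac3{13}<\frac25$.

*Construction of the run.* For $\mathcal A$ near $\mathcal A_0$, transport the coordinates and the cones to $\mathcal L=\ker\mathcal A$ by orthogonal projection. The inequalities used above are strict, and the points of norm one in $C_i$ form a compact set. So there are $\epsilon_0>0$ and a neighbourhood of $\mathcal A_0$ for which the true iteration has these properties on $C_i'=C_i\cap\{\|X\|\le\epsilon_0\}$:

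- $X\in\mathcal G$ and $\|P(X)-P^{(i)}\|<\frac14$;
- the step size is $\frac12$, so the iteration is continuous;
- the norm is multiplied by at most $0.6$, and $a'\ne0$;
- $t'>\frac34$ where $t=\frac25$, and $t'<\frac25$ where $t=\frac34$.

Call a path in $C_i'$ *crossing* if $t$ takes the values $\frac25$ and $\frac34$ at its two ends. By the intermediate value theorem, every crossing path in $C_i'$ has a subpath whose image is a crossing path in $C_{i+1}'$. Starting from a crossing path in $C_0'$, we obtain nested compact parameter intervals. A point in their intersection gives a run with $X_k\in C_k'$ for all $k$. Then $\|X_k\|\le0.6^k\epsilon_0$, whereas $\|P_{k+1}-P_k\|\ge\sqrt2-\frac12$. ∎

### 7.2 The number of measurements

For monomial embeddings, $\bar m\le\kappa s+rn$, and the threshold cannot be lowered below $(\kappa-1)s$. Indeed, fix a subspace of $\mathbb R^n$ of dimension $\kappa-1$. Every matrix with columns in this subspace has feature rank at most $\binom{\kappa-1+d}d\le r$, and hence zero cost. If $m<(\kappa-1)s$, almost every $\mathcal A$ maps these matrices onto $\mathbb R^m$ with a nontrivial kernel. For every $b$, the set $\mathcal L$ then contains a line of global minimizers, and Theorem 6.1(i) fails.

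### 7.3 Exceptional operators

"Almost every" cannot be replaced by "every". Take the monomial kernel with $d=1$, $c=0$ and $r=1$. Pad $\left(\begin{smallmatrix}0&1\\1&x\end{smallmatrix}\right)$ with zeros to size $4\times4$, and observe all entries except $x$. Then $m=15>\bar m=7$. For $x>0$, the cost $g=(\sqrt{x^2+4}-x)^2/4$ has negative derivative. From $x_0>0$, the simple variant produces an increasing sequence with no critical limit, so $x_k\to\infty$.

## 8 Conclusion

With enough generic measurements, the boundedness and gap hypotheses of [7] become conclusions, the only possible exception being the gap at the true matrix. Every other limit is reached at a linear rate. For monomial embeddings, a second bound on $m$ gives the same rate at the true matrix, even when the rank is overestimated. In that case the subspaces need not converge.

The results have three limitations. They do not assert that the limit is $M$. They do not cover entry sampling, for which only the standard Proposition 3.2 is established here. For the Gaussian kernel, Theorem 4.5 holds for all $m$, but the threshold in Theorem 6.1 can be met only if $r\le n$.

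## A Results used from the literature

A set or map is *definable* if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. This covers semialgebraic sets, $f$, $g$, $\Sigma$ and the sets built from them above. By Wilkie's theorem [20], every definable subset of $\mathbb R$ is a finite union of points and intervals. We use the following standard consequences [3, 4].

**(D1) Choice.** A definable family of nonempty sets has a definable selection. The same holds with "semialgebraic" in place of "definable".

**(D2) Cell decomposition.** Given finitely many definable functions on a definable set, there is a cylindrical decomposition of the set into finitely many $C^2$ cells, on each of which the functions are $C^2$ and of constant sign. For a strip $I\times(0,1)$, one open cell contains a rectangle $[u_0,u_1]\times(0,\epsilon_0]$. A definable function of one variable is $C^1$ and monotone on each of finitely many intervals covering all but finitely many points of its domain. The number of intervals is bounded in definable families. Hence the $C^1$ curves of a uniformly bounded definable family have uniformly bounded length.

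**(D3) Dimension.** Definable maps do not increase dimension. If all fibres of a definable map have dimension at most $e$, the dimension of its domain exceeds that of its image by at most $e$. The same holds with "at least" in both places, for the nonempty fibres. For nonempty $S$, the frontier $\overline S\setminus S$ has smaller dimension than $S$. A definable subset of $\mathbb R^l$ with empty interior has dimension less than $l$, and any definable set of dimension less than $l$ is Lebesgue null in $\mathbb R^l$.

**(D4) Critical values.** A definable $C^1$ function on a definable manifold has finitely many critical values.

**Łojasiewicz inequality [17].** Let $f$ be analytic on an analytic Riemannian manifold, let $K$ be compact and let $v\in\mathbb R$. There are $c_0,\epsilon>0$ and $\vartheta\in[\frac12,1)$ such that $\|\operatorname{grad}f\|\ge c_0|f-v|^\vartheta$ on $K\cap\{|f-v|<\epsilon\}$. This form follows from the local one by a finite covering.

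**Parametric transversality [8].** If zero is a regular value of a $C^\infty$ map $\Psi(x,a)$, then it is a regular value of $\Psi(\cdot,a)$ for almost every $a$.

## B Proof of Lemma 2.1

*Dimension of $\mathcal H$.* Consider a monomial embedding and a subspace $S$ of dimension at most $r$. Let the set $V=\{x:\varphi^h(x)\in S\}$ have dimension $e\ge1$. A cell of $V$ of that dimension projects onto an open subset of a coordinate space $\mathbb R^e$. The $\binom{e+d-1}d$ monomials of degree $d$ in these coordinates are therefore linearly independent on $V$. This gives
$$\binom{e+d-1}d\le\dim\operatorname{span}\varphi^h(V)\le r,$$
so $e\le\kappa$.

Every $X\in\mathcal H$ has $r$ columns whose images under $\varphi^h$ span the range of $\Phi^h(X)$. Once these are fixed, each other column lies in a set of dimension at most $\kappa$. There are finitely many choices for the $r$ indices, so (D3) gives $\dim\mathcal H\le rn+\kappa(s-r)$. For the Gaussian kernel, argue in the same way with $r$ columns whose affine hull contains all the others.

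*Complement of $\mathcal G$.* Let $\nu=\min(N,s)$. We show by induction on $j\le\nu$ that there is an $X$ with $x_j=\dots=x_s$ such that $G(X)$ has rank $j$ and $j$ distinct positive eigenvalues. For $j=1$, take all columns equal to one nonzero vector.

If $j<\nu$, move $x_j$ slightly to a point whose feature lies outside the span of the current features. This is possible because monomials are linearly independent on every open set, and Gaussian features of distinct points are linearly independent. The old point remains as $x_{j+1}$, so the rank becomes $j+1$. For a small move, the first $j$ eigenvalues remain distinct and larger than the new one. This completes the induction.

Since $\operatorname{rank}G\le\nu$, the polynomial $\det(\lambda I-G(X))/\lambda^{p-\nu}$ has roots $\lambda_1,\dots,\lambda_\nu$. Its discriminant is analytic in $X$, and we have just shown that it is not identically zero. It vanishes outside $\mathcal G$, because $r<\nu$. So the complement of $\mathcal G$ has empty interior, and (D3) concludes the proof. ∎
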